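# Storage failure below capacity

Claude

*Autonomous unpublished manuscript*

**Exact asymptotics for symmetric networks with uniform random memories**

Let $p_n(m)$ be the probability that $m$ uniformly sampled distinct spin patterns are strict fixed points of one symmetric zero-diagonal network with $n$ neurons and free fields. Write $\phi,\Phi$ for the standard normal density and distribution function. Let $t_*>0$ solve $t\Phi(t)=\phi(t)$, and put
$$\alpha_*=\frac1{2(1-\Phi(t_*))}\approx1.632 .$$
For every fixed $u<\alpha_*$ there is $c>0$ such that, uniformly over $2\le m\le un$,
$$\boxed{\,1-p_n(m)=\bigl(1+O(e^{-cn})\bigr)\,n\left[\binom m2 2^{-n}+2^{1-m}\sum_{k\ge n}\binom{m-1}{k}\right].}$$

Up to the same relative error, the bracket is the probability that one prescribed neuron cannot be fitted even without symmetry. The formula cannot extend past $\alpha_*$, because $p_n(\lfloor un\rfloor)\to0$ for every fixed $u>\alpha_*$. The load $\alpha_*$ itself is not treated.

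Q1. Which approximate witnesses can be constructed?

Q2. Why does storage fail above $\alpha_*$?

Q3. Which dual certificates can occur below $\alpha_*$?

Q4. What is the probability of failure?

Table 1: Comparison with the report [1].

| Quantity | In [1] | Here |
|---|---|---|
| Endpoints | $1\le\alpha_-\le\alpha_+\le2$ | $\alpha_-=\alpha_+=\alpha_*$ |
| Failure probability | $o(1)$ for $m\le n+\lfloor n/(55296\log n)\rfloor$ | Relative error $O(e^{-cn})$ for $2\le m\le un$, fixed $u<\alpha_*$ |
| Certificates | Small supports are rare | Given failure in that range, one neuron carries them all, with probability $1-O(e^{-cn})$ |

**Earlier work.** The bound two comes from the count of Cover and Wendel [2]. Storage of one pattern per neuron appears in [1, 3]. Gardner, Gutfreund and Yekutieli [4] studied symmetric couplings in strongly diluted networks by statistical mechanics. Tikhomirov [5] proved Wendel's formula up to an additive error $2e^{-cd}$ for a class of distributions including random signs in dimension $d$. T1 below needs a relative error instead.

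The iteration in Q1 is an entrywise counterpart of the spectral iteration used for ellipsoid fitting by de la Cerda, Potechin, Tulsiani and Xu [6], who build on Potechin and Xu. It is also a form of orthogonal approximate message passing [7]. Graph matrices and their Hermite product rule are known tools [8]. The separation of sparse from spread vectors follows the method of [9]. The main new step is D4, which turns approximate storage into exact storage with an error probability far below $2^{-n}$.

## Model and endpoint definitions

The sample $s^1,\dots,s^m$ is a uniform $m$-subset of $\{-1,1\}^n$. The storage event is
$$F=\{\exists\,J=J^\top,\ J_{ii}=0,\ h\in\mathbb R^n:\ s_i^\mu((Js^\mu)_i+h_i)>0\ \ \forall i,\mu\},\qquad p_n(m)=\Pr(F).$$
Let $E_i$ be the event that the inequalities of neuron $i$ alone are feasible, and put $E=\bigcap_iE_i$. As in [1], $\alpha_-$ is the supremum of the $u$ with $p_n(\lfloor un\rfloor)\to1$, and $\alpha_+$ is the infimum of the $u$ with $p_n(\lfloor un\rfloor)\to0$.

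A *dual certificate* is a nonzero array $\lambda_i^\mu\ge0$ with
$$\sum_\mu\lambda_i^\mu s_i^\mu=0,\qquad \sum_\mu(\lambda_i^\mu+\lambda_j^\mu)s_i^\mu s_j^\mu=0\quad(i\ne j).$$
By Gordan's alternative, one exists exactly when $F$ fails. Put
$$W(d,m)=2^{1-m}\sum_{k\ge d}\binom{m-1}k,\qquad \ell(d,m)=\binom m22^{-d}+W(d,m).$$

### R1. Failure below capacity

Fix $u<\alpha_*$. There is $c>0$ such that the following hold uniformly for $2\le m\le un$.

(a) $1-p_n(m)=(1+O(e^{-cn}))\,n\,\ell(n,m)$.

(b) Given $F^c$, with probability $1-O(e^{-cn})$, exactly one $E_i$ fails, the other $n-1$ neurons form a storing network by themselves, and every dual certificate is supported on neuron $i$.

### R2. Nonstorage above capacity

For each fixed $u>\alpha_*$, $p_n(\lfloor un\rfloor)\to0$.

### R3. Endpoints and the failure exponent

We have $\alpha_-=\alpha_+=\alpha_*$. At $m=\lfloor un\rfloor$,
$$\lim_{n\to\infty}-\frac1n\log(1-p_n(m))=\begin{cases}\log2,&0<u\le1,\\ u\log(2/u)+(u-1)\log(u-1),&1<u<\alpha_*,\\0,&u>\alpha_*.\end{cases}$$
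Thus the exponent jumps at $\alpha_*$, from about $0.042$ to zero. The conditional failure probability $\Pr(F^c\mid E)$ is $O(e^{-cn})(1-p_n(m))$ for $u<\alpha_*$, and it tends to one for $\alpha_*<u<2$.

### Conventions and imported results

In the proofs, $S=[s^1\cdots s^m]$ has independent uniform signs. Conditioning on distinct columns recovers the model, and that event has probability $1-O(m^22^{-n})$. A set $T$ of neurons is *storable* if the row submatrix $S_T$ is stored by a network on $T$.

Rows and columns of $B$ are $B_i$ and $B^\mu$, and $\odot$ is the entrywise product. The symbols $|\cdot|$ and $|\cdot|_1$ denote the Euclidean and entrywise $\ell_1$ norms. The operator, Frobenius and Schatten-4 norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$. Constants may depend on fixed parameters, $n$ is large, and "whp" means with probability tending to one.

- **F1** [10]. A random sign matrix with both dimensions at most $2n$ has norm at most $C_0\sqrt n$ with probability at least $1-e^{-n}$. Its norm divided by $\sqrt n$ has bounded moments. If $m/n\to u>1$, the spectrum of $G=SS^\top/n$ lies whp in a fixed compact interval $\mathcal I\subset(0,\infty)$. For polynomials $r$, $n^{-1}\mathbb E\operatorname{tr}r(G)\to\int r\,d\varrho$. Here $\varrho$ is a Marchenko–Pastur law on $\mathcal I$ with $\int x\,d\varrho=u$ and $\int x^{-1}d\varrho=1/(u-1)$.
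- **F2** [9]. If $m\ge(1+\gamma)d$, an $m\times d$ random sign matrix has least singular value at least $c\sqrt m$ with probability at least $1-2e^{-cm}$, where $c=c(\gamma)>0$.
- **F3** (Bonami's inequality). A polynomial of degree $D$ in random signs has $L^q$ norm at most $(q-1)^{D/2}$ times its $L^2$ norm, for $q\ge2$.
- **F4** [11]. A $d\times d$ random sign matrix is singular with probability $(1/2+o(1))^d$.
- **F5** [2]. Multiply $m$ vectors in general position in $\mathbb R^d$ by independent uniform signs. Their convex hull contains $0$ with probability $W(d,m)$.
- **F6** [12, Theorem 3.1]. Let $\mathcal A$ be a set of matrices with Frobenius radius $d_F$, operator radius $d_2$, and Talagrand functional $\gamma_2$ in operator norm. For a random sign vector $\epsilon$,
$$\sup_{V\in\mathcal A}\bigl||V\epsilon|^2-\|V\|_F^2\bigr|\le C(\gamma_2^2+\gamma_2d_F+d_Fd_2)+t$$
except with probability $2\exp\bigl(-c\min\{t^2/(d_2(\gamma_2+d_F))^2,\ t/d_2^2\}\bigr)$.

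## Q1 · Approximate constructions

### Shape route: setup

Fix $1<u<2$, $m=\lfloor un\rfloor$, $X=S/\sqrt n$ and $\Lambda=\lceil(\log\log n)^2\rceil$. The letter $\Gamma$ stands for any quantity bounded by $\exp(\Lambda^{O(1)})$, so $\Gamma\le n^{o(1)}$.

A *shape* $\tau$ is a connected simple bipartite graph whose two vertex types are neuron and pattern. It has a left root and a right root. Its other $v$ vertices are *interior*. Define
$$Z_\tau(x,y)=n^{-v/2}\sum\ \prod_{\{i,\mu\}\text{ edge}}S_{i\mu},$$
summing over injective labelings, by $[n]$ and $[m]$ according to type, that send the roots to $x,y$. If the roots have the same type, the diagonal is zero. The single edge gives $S$. By convention, the path of length zero gives $\sqrt n\,I$.

Let $\langle\sigma,\tau\rangle$ be the number of isomorphisms preserving roots and types, multiplied by $u^{\#\text{interior pattern vertices}}$. Extend $Z$ linearly and this inner product bilinearly. A combination of shapes is *tame* if its shapes have $\Lambda^{O(1)}$ vertices and its coefficients have absolute sum at most $\Gamma$.

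Distinct square-free monomials in signs are orthonormal. Hence $\mathbb EZ_\xi(i,\mu)Z_\zeta(i,\mu)=\langle\xi,\zeta\rangle+O(\Gamma/n)$ for tame $\xi,\zeta$. Orthonormality also gives a counting bound. Suppose a simple graph has some labels prescribed, $v$ free nonisolated vertices and $w$ free isolated vertices. The sum of its monomial over injective labelings has
$$L^2\text{ norm at most }\sqrt{v!}\,(2n)^{v/2+w}.\tag{1}$$

Write $A\simeq A'$ if the entries of $A-A'$ are polynomials of degree $\Lambda^{O(1)}$ whose second moments average at most $\Gamma/n$. By F1, F3 and Hölder's inequality, this relation survives multiplication by $X$ or $X^\top$, and entrywise multiplication by $Z_\xi$ for tame $\xi$. By F3 and a union bound,
$$\text{any }n^{O(1)}\text{ polynomials of degree }\Lambda^{O(1)}\text{ are whp all at most }n^{0.005}\text{ times their }L^2\text{ norms.}\tag{2}$$
All matrices built below are equivariant under relabeling neurons and patterns. So a bound on average second moments bounds each entry, with diagonals of square matrices treated separately.

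A shape with a neuron left root and a pattern right root is *primitive* if its roots are nonadjacent and its interior is connected. The parallel composition $\sigma\|\tau$ identifies corresponding roots; the empty composition gives the all-ones matrix. A *bundle* is a parallel composition of $j\ge2$ primitive shapes, with an edge added between the roots when $j$ is even. Both roots of a bundle have degree at least two.

Define Hermite polynomials by $H_0=1$, $H_1=x$ and $H_{j+1}(x;s)=xH_j(x;s)-js^2H_{j-1}(x;s)$. The default is $s=1$.

### C1. Multiplication rules

(a) For tame combinations $\xi,\zeta$ of primitive shapes and $j\le2\Lambda$,
$$H_j(Z_\xi;\|\xi\|)\simeq Z_{\xi^{\|j}}\ \text{ entrywise},\qquad\langle\xi^{\|j},\zeta^{\|j}\rangle=j!\langle\xi,\zeta\rangle^j.$$

(b) Let $\sigma$ be a tame path joining its roots, or a tame bundle with a pendant path attached at each root, the free ends being the new roots. Left multiplication of $Z_\sigma$ by $X$ or $X^\top$, whichever fits, gives $\simeq Z_{\sigma^+}+\kappa Z_{\sigma^-}$. Here $\sigma^\pm$ lengthens or shortens the left path by one, and $\sigma^-$ is omitted if that path has length zero. The factor $\kappa$ is $1$ for a neuron left root and $u$ for a pattern left root. The same holds on the right.

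(c) For a tame shape $\tau$ with a neuron left root and a pattern right root, each row average of $Z_\tau$ has second moment at most $\Gamma/n$, and $\mathbb E\|Z_\tau\|_4^4\le\Gamma n^3$.

**Proof strategy**

1. Sort each product by the coincidences among its labels.
2. Use (1) to discard coincidences that isolate too few vertices.

**Proof.** (a) Expand $Z_\sigma\odot Z_\tau$ for primitive $\sigma,\tau_1,\dots,\tau_j$ and $\tau=\tau_1\|\cdots\|\tau_j$. Labelings with no interior coincidence give $Z_{\sigma\|\tau}$. Suppose $k\ge1$ pairs of interior vertices merge, and cancel doubled edges. Only merged vertices can become isolated. If $w$ of them do, (1) bounds the term by $\Gamma n^{(w-k)/2}$.

If $w=k$, the merged set is closed under interior adjacency in both shapes, and all its edges match. The merging is then an isomorphism of $\sigma$ onto one $\tau_l$. Summing over the isolated labels gives
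$$Z_\sigma\odot Z_\tau\simeq Z_{\sigma\|\tau}+\sum_l\langle\sigma,\tau_l\rangle Z_{\tau\text{ without }\tau_l}.$$
By linearity this is the Hermite recursion, and $2\Lambda$ steps cost only a factor $\Gamma$. The inner product formula holds because isomorphisms permute interior components.

(b) Paths of length zero and one are immediate. Otherwise, the product sums over the label of the old left root $z$, with a new edge from $z$ to the new root. Labelings in which the new root's label is unused give $Z_{\sigma^+}$.

Suppose that label is also carried by an interior vertex $x$. The edge $zx$ is then toggled. There are $v$ free vertices, and the prefactor is $n^{-(v+1)/2}$. By (1) the term has norm at most $\Gamma n^{-1/2}$, unless $x$ is the only neighbor of $z$. In that case $z$ becomes isolated, and summing its label gives $(\kappa+O(v/n))Z_{\sigma^-}$. Finally, diagonal entries of a square product have norm at most $\Gamma$ by (1), and they are a fraction $O(1/n)$ of all entries.

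(c) Averaging a row frees the right root, so (1) gives the first claim. For the second, expand
$$\|Z_\tau\|_4^4=\sum Z_\tau(i,\mu)Z_\tau(j,\mu)Z_\tau(j,\nu)Z_\tau(i,\nu).$$
Terms with $i=j$ or $\mu=\nu$ contribute at most $\Gamma n^3$ by F3. In any other term, a monomial with nonzero mean repeats every edge. It therefore uses at most $2v$ labels besides $i,j,\mu,\nu$.

If it used exactly $2v$, every vertex of the first copy of $\tau$ would lie in exactly one other copy. Adjacent vertices would lie in the same other copy. By connectivity so would $i$ and $\mu$, which is false. So each such term has mean at most $\Gamma/n$. ∎

### C2. Projection onto symmetric networks

For a fixed symmetric polynomial $k(x,y)=\sum k_{ab}x^ay^b$, put
$$\mathcal J_k(U)=n^{-1/2}\sum k_{ab}G^a(UX^\top+XU^\top)G^b,\qquad Q_kU=\mathcal J_k(U)S.$$
There are numbers $\delta_k,\beta_k$ and a linear map $\mathcal R_k$, sending bundles to combinations of primitive shapes other than paths, such that
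$$Q_kZ_\eta\simeq\delta_kZ_\eta+Z_{\mathcal R_k\eta},\qquad\|\mathcal R_k\eta\|^2=\beta_k\|\eta\|^2$$
for tame combinations $\eta$ of bundles. As $k\to1/(x+y)$ uniformly on $\mathcal I^2$, we have $\delta_k\to\delta:=1/(2u)$ and $\beta_k\to\delta(1-\delta)$.

For a fixed polynomial $r$, there is a combination $g_r$ of primitive paths with
$$r(G)S\simeq a_rS+Z_{g_r},\qquad a_r=\frac1u\int xr\,d\varrho,\qquad a_r^2+\|g_r\|^2=\frac1u\int xr^2\,d\varrho.$$
Every entry of $\mathcal J_k(Z_\eta)$ and of $r(G)-(\int r\,d\varrho)I$ has second moment at most $\Gamma/n$.

**Proof.** Apply C1(b) repeatedly. The matrix $\sqrt n\,r(G)$ is $\simeq$ a multiple of $\sqrt nI$ plus a combination of even paths of positive length. By F1 the multiple is $\int r\,d\varrho$. Similarly $r(G)S$ expands into odd paths, and computing $\mathbb E\langle S,r(G)S\rangle$ and $\mathbb E\|r(G)S\|_F^2$ identifies $a_r$ and $\|g_r\|$. The matrix $\sqrt n\,\mathcal J_k(Z_\eta)$ expands into shapes with zero diagonal. These expansions give the entry bounds.

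For a bundle $\tau$, let $\tau[a,b]$ have pendant paths of lengths $a,b$ attached at its neuron and pattern roots. By C1(b),
$$Q_kZ_\tau=\sum k_{ab}\bigl(G^aZ_\tau(X^\top X)^{b+1}+G^aXZ_\tau^\top G^bX\bigr)$$
expands into the shapes $\tau[a,b]$ with $a\equiv b\pmod2$. The coefficients do not depend on $\tau$.

For $(a,b)\ne(0,0)$ these shapes are primitive and contain a cycle. Each determines $(\tau,a,b)$: strip the pendant paths. Also $\|\tau[a,b]\|/\|\tau\|$ depends only on $(a,b)$. This defines $\mathcal R_k$ and $\beta_k$.

Only the first summand contributes to $\tau[0,0]$. Each pendant length obeys the same recursion as the path length in the expansion of $G^a$ or $(X^\top X)^{b+1}$. Hence
$$\delta_k=u^{-1}\iint y\,k(x,y)\,d\varrho\,d\varrho\longrightarrow\frac1{2u}.$$

Let $P$ be the orthogonal projection onto $\{JS:J=J^\top\}$. Its normal equation is $GJ+JG=n^{-1/2}(UX^\top+XU^\top)$. Diagonalizing $G$ shows that, on the spectral event of F1,
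$$\|Q_k-P\|\le C\sup_{\mathcal I^2}|k-1/(x+y)|.\tag{3}$$
Apply $\|PU\|_F^2=\langle U,PU\rangle$ to one fixed bundle and take expectations. The complement of the spectral event is negligible by Cauchy–Schwarz. This gives $\delta_k^2+\beta_k-\delta_k\to0$. ∎

### C3. A nonnegative profile

For $f=\sum f_jH_j$, put $N(f)=\sum_{j\ge2}j!f_j^2$ and $N'(f)=\sum_{j\ge2}j\,j!f_j^2$. Let
$$(A,\gamma)=\begin{cases}(u-1,\ 2u-1),&1<u<\alpha_*,\\ (1/(u-1),\ 1/(2u-1)),&\alpha_*<u<2.\end{cases}$$
There is a polynomial $f\ge0$ with $f_1^2>Af_0^2+\gamma N(f)$ and $f_1^2>\gamma N'(f)$.

**Proof.** Write $\Phi=\Phi(t_*)$, $\bar\Phi=1-\Phi$, $\psi=\phi(t_*)+t_*\Phi=2t_*\Phi$ and $\bar\psi=\psi-t_*$. Then
$$\Phi/\bar\Phi=2\alpha_*-1,\qquad\bar\psi/\psi=(\alpha_*-1)/(2\alpha_*-1).$$
For $f(x)=(x+t_*)_+$, Gaussian integration gives $f_0=\psi$, $f_1=\Phi$, $N'=\Phi\bar\Phi$ and $N=\Phi\bar\Phi-\psi\bar\psi$. Therefore
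$$f_1^2-\gamma N'=\Phi(\Phi-\gamma\bar\Phi),\qquad f_1^2-Af_0^2-\gamma N=\Phi(\Phi-\gamma\bar\Phi)+\psi(\gamma\bar\psi-A\psi).$$
Both brackets are positive for $u<\alpha_*$. For $u>\alpha_*$ take $(x-t_*)_+$. This exchanges $(\Phi,\psi)$ with $(\bar\Phi,\bar\psi)$, and both brackets are again positive.

The strict inequalities persist under small changes in the Gaussian Sobolev space $W^{1,2}$. Approximate $f$ there by $g^2$ with $g$ smooth and compactly supported. Then approximate $g$ by a polynomial in Gaussian $W^{1,4}$, where polynomials are dense. ∎

### C4. Approximate primal and dual witnesses

(a) If $1<u<\alpha_*$, whp there is a symmetric zero-diagonal $J$ with
$$\max|J_{ij}|\le n^{-0.49},\qquad\|J\|_4\le n^{0.26},\qquad\max|(JS)_{i\mu}|\le n^{0.01},$$
such that every row of $(1-S\odot JS)_+$ has norm at most $2e^{-\Lambda/2}\sqrt n$.

(b) If $\alpha_*<u<2$ and $\varepsilon>0$, then with probability at least $1-\varepsilon$ there is $B$ with $\|(1-S\odot B)_+\|_F\le\varepsilon n$ and
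$$|\langle B,JS+h\mathbf1^\top\rangle|\le\varepsilon n^{3/2}(\|J\|_F+|h|)$$
for all symmetric zero-diagonal $J$ and all $h$.

**Proof strategy**

1. Run a contraction on formal combinations of shapes.
2. Evaluate the last iterate, whose margins are the profile plus a small error.

**Proof.** Choose a polynomial $r$ uniformly close on $\mathcal I$ to $u-u(u-1)/x$ in case (a), and to $u/x$ in case (b). A small affine correction ensures $a_r=1$, and also $\int r\,d\varrho=0$ in case (a). By C2, $A'=\|g_r\|^2$ is close to $A$.

Choose $k$ close to $1/(x+y)$. Put $\mathcal R=\mathcal R_k/\delta_k$ in case (a), and $\mathcal R=-\mathcal R_k/(1-\delta_k)$ in case (b). Then $\|\mathcal R\eta\|^2=\gamma'\|\eta\|^2$ with $\gamma'$ close to $\gamma$.

Add a positive constant to the polynomial of C3 and rescale it, so that
$$f\ge3,\qquad f_1^2=A'f_0^2+\gamma'N(f),\qquad\vartheta^2:=\gamma'N'(f)/f_1^2<1.$$
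The added constant has a positive limit as the approximations improve, so the coefficients of $f$ stay bounded. None of $r,k,f$ depends on $n$.

Start from $\xi_0=g_r/\|g_r\|$ and define
$$\eta_t=\sum_{j\ge2}f_j\,\xi_t^{\|j}\ \ \text{(root edge added for even }j),\qquad\xi_{t+1}=\frac{f_0g_r+\mathcal R\eta_t}{f_1}.$$
Paths are orthogonal to the range of $\mathcal R$, so C1(a) gives $\|\xi_t\|=1$ by induction. With $\omega=\langle\xi_t,\xi_{t-1}\rangle$,
$$\|\eta_t-\eta_{t-1}\|^2=2\sum_{j\ge2}j!f_j^2(1-\omega^j)\le N'(f)\|\xi_t-\xi_{t-1}\|^2.$$
Hence $\|\xi_{t+1}-\xi_t\|\le2\vartheta^t$. Take $t=O(\log\Lambda)$ so that $\zeta=f_1(\xi_{t+1}-\xi_t)$ satisfies $\|\zeta\|^2\le1/(2e\Lambda)$. Shape sizes and logarithms of coefficient sums grow at most like $C^t$, so all these combinations are tame.

Put $U=Z_{\eta_t}$ and
$$Y=f_0r(G)S+\begin{cases}Q_kU/\delta_k&\text{in case (a)},\\(U-Q_kU)/(1-\delta_k)&\text{in case (b)}.\end{cases}$$
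In both cases C2 gives $Y\simeq f_0S+f_1Z_{\xi_{t+1}}+U$. By C1(a) and the parity of $H_j$,
$$S\odot Y\simeq f(S\odot Z_{\xi_t})+S\odot Z_\zeta.\tag{4}$$

(a) Let $J$ be $f_0r(G)+\mathcal J_k(U)/\delta_k$ with its diagonal removed. The three norm bounds follow from C2, C1(c) and (2). The removed diagonal is whp uniformly $o(1)$. So (4) and (2) give $S\odot JS\ge2-|Z_\zeta|$ entrywise, and hence
$$(1-S\odot JS)_+\le|Z_\zeta|^\Lambda.$$
Expand $x^{2\Lambda}$ in the polynomials $H_j(x;\|\zeta\|)$. The constant term is $(2\Lambda-1)!!\,\|\zeta\|^{2\Lambda}\le e^{-\Lambda}$. By C1(a), C1(c) and (2), whp the other terms contribute at most $n^{-1/4}$ to every row average. This proves the row bound.

(b) Take $B=Y$. By (4) and $\|\zeta\|\to0$, $\|(1-S\odot B)_+\|_F/n\to0$ in probability. By C1(c), whp $|B\mathbf1|=o(n^{3/2})$.

For symmetric zero-diagonal $J$ we have $\langle G^{-1}S,JS\rangle=n\operatorname{tr}J=0$ and $\langle U-PU,JS\rangle=0$. If $\varepsilon'$ bounds the uniform errors of $r$ and $k$, then (3) gives whp, for all such $J$,
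$$|\langle B,JS\rangle|\le C\varepsilon'(n+\|U\|_F)\sqrt n\,\|J\|_F.$$
Also $\mathbb E\|U\|_F^2\le Cn^2$, with $C$ independent of $\varepsilon'$. Take $\varepsilon'$ small and apply Markov's inequality. ∎

### C5. Approximate storage with overwhelming probability

Fix $1<u<\alpha_*$, and let $m\le un$. With probability $1-O(e^{-n})$, there are $T\subseteq[n]$ with $|T^c|\le n^{0.9}$ and a symmetric zero-diagonal $J$ on $T$ such that every row of $(1-S_T\odot JS_T)_+$ has norm at most $\sqrt n/(\log n)^{80}$.

**Proof.** Deleting columns only helps, so take $m=\lfloor un\rfloor$. At least half of all sign matrices satisfy C4(a) and have norm at most $C_0\sqrt n$. By concentration on the cube, with probability $1-O(e^{-n})$, $S$ differs from such a matrix $S'$ in at most $2n^{3/2}$ entries. We may also assume $\|S\|\le C_0\sqrt n$.

Take the $J$ belonging to $S'$, and put $\Delta=S-S'$. Then $\|\Delta\|_4^2\le\|\Delta\|\,\|\Delta\|_F\le Cn^{5/4}$, so
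$$\|S\odot JS-S'\odot JS'\|_F\le\|J\|_4\|\Delta\|_4+n^{0.01}\|\Delta\|_F\le Cn^{0.885}.$$
At most $n^{0.88}$ rows of this difference have norm above $n^{0.45}$. Delete those neurons. Each remaining row of $JS$ changes by at most $n^{-0.49}n^{0.44}\|S\|\le C_0n^{0.45}$. Finally, $e^{-\Lambda/2}$ is smaller than every fixed negative power of $\log n$. ∎

## Q2 · Nonstorage above capacity

**Proof strategy**

1. Show that the margins of every storing network have large $\ell_1$ norm.
2. Pair those margins with the approximate dual witness.

**Proof of R2.** By monotonicity assume $\alpha_*<u<2$. Let $V_i$ be the $m\times n$ matrix with rows $s_i^\mu(s^\mu_{-i},1)$. Its entries are independent signs. Neuron $i$ has margins $V_iw_i$, where $w_i=(J_{i,-i},h_i)$. For a small fixed $\rho>0$, whp the following two statements hold for all $i$.

First, $|V_iw|_1\ge cn|w|$ for all $w$. By F2 and a union bound, deleting any $\lfloor\rho n\rfloor$ rows leaves least singular value at least $c\sqrt n$. So the $\lfloor\rho n\rfloor$ largest moduli in $V_iw$ are all at least $c|w|$.

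Second, $V_iw>0$ implies $|w_{I^c}|\ge c|w|$ for every set $I$ of at most $\rho n+1$ coordinates. For a fixed unit $v$, the Paley–Zygmund inequality shows that each entry of $V_iv$ is at most $-1/2$ with probability at least $3/32$. So $|(V_iv)_-|\ge\sqrt m/10$ except with probability $e^{-cm}$. For small $\rho$, a union bound covers a net of the $(\rho n+1)$-sparse unit vectors. The bound $\|V_i\|\le C_0\sqrt n$ then shows that $V_iw$ has a negative entry for every unit $w$ within a fixed distance of these vectors.

Suppose $(J,h)$ stores $S$. Put $\Sigma=\sum_i|w_i|$ and $I=\{i:|w_i|>\Sigma/(\rho n)\}$, so $|I|\le\rho n$. Apply the second statement to $I$ together with the field coordinate. Symmetry of $J$ gives
$$c^2\sum_i|w_i|^2\le\sum_i\sum_{j\notin I}J_{ij}^2\le\sum_{j\notin I}|w_j|^2\le\frac{\Sigma^2}{\rho n}.$$
By the first statement, $Y=JS+h\mathbf1^\top$ therefore has $|Y|_1\ge cn^{3/2}(\|J\|_F+|h|)$. Since $S\odot Y>0$, the matrix $B$ of C4(b) satisfies
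$$\langle B,Y\rangle\ge|Y|_1-\varepsilon n\|Y\|_F\ge(c-C\varepsilon)n^{3/2}(\|J\|_F+|h|).$$
This contradicts C4(b) for small $\varepsilon$. Hence $\limsup p_n(m)\le\varepsilon$ for every $\varepsilon>0$. ∎

## Q3 · Dual certificates below capacity

### Core route: setup

Fix $1<u<\alpha_*$ and $0<\varepsilon<1/2$. Let $2\le m\le un$ and $L=\log n$. Call two patterns *close* if their Hamming distance is at most $\varepsilon n$ or at least $(1-\varepsilon)n$. Let $\mathcal C_\varepsilon$ be the event that some pair is close.

Put $\mathcal V=\{a\in\mathbb R^m:|a|=1,\ |a|_1\le\sqrt n/L\}$. Keeping the $\lceil n/L\rceil$ largest coordinates moves a vector of $\mathcal V$ by at most $L^{-1/2}$. So every subset of $\mathcal V$ has a net of size $e^{o(n)}$ at each fixed precision.

### D1. Sparse combinations are spread out

There are $c_1,\delta_1\in(0,1)$ such that, outside $\mathcal C_\varepsilon$ and an event of probability $O(0.4^n)$,
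$$\|S\|\le C_0\sqrt n\quad\text{and}\quad\#\{i:|(Sa)_i|\ge c_1\}\ge\delta_1n\ \text{ for all }a\in\mathcal V.\tag{5}$$

**Proof.** Assume the norm bound, and choose $\rho_0$ with $4C_0^2\rho_0^2\le\varepsilon/2$. Outside $\mathcal C_\varepsilon$, each $a_0=(\pm e_\mu\pm e_\nu)/\sqrt2$ has at least $\varepsilon n$ coordinates with $|(Sa_0)_i|=\sqrt2$. If $|a-a_0|\le\rho_0$, at most $\varepsilon n/2$ coordinates move by more than $1/2$. This settles such $a$.

For all other unit vectors, some fixed $c_1>0$ gives $\Pr(|(Sa)_i|\le2c_1)\le0.38$. If not, take a sequence of counterexamples with $c_1\to0$. Sort their coordinates by modulus and pass to a coordinatewise limit $b$. The limit law is that of $\sum_kb_k\epsilon_k+(1-|b|^2)^{1/2}g$, with $g$ standard normal, and it has mass at least $0.38$ at zero. This forces $|b|=1$. Three nonzero coefficients allow mass at most $3/8$, by the Erdős–Littlewood–Offord inequality. So $b$ has exactly two nonzero coefficients, of equal modulus, contradicting the distance $\rho_0$.

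For small $\delta_1$, a fixed such $a$ therefore has at least $2\delta_1n$ coordinates with $|(Sa)_i|>2c_1$, except with probability $0.39^n$. Take a union bound over a net of precision $c_1\sqrt{\delta_1}/C_0$. Passing from the net to $a$ moves at most $\delta_1n$ coordinates by more than $c_1$. ∎

### D2. Few patterns are predictable

Call $\mu$ *predictable* if some unit vector $a$, with $a_\mu=0$ and at most $n/L^2$ nonzero entries, satisfies
$$\#\{i:s_i^\mu(Sa)_i\le-c_1/2\}\le\delta_1n/6.$$
The probability that (5) holds and more than $L$ patterns are predictable is at most $e^{-n}$.

**Proof.** Put $k=\lceil16/\delta_1\rceil$, and choose a vector $a^{(\mu)}$ for each predictable pattern. A uniformly random $k$-set $H$ of these patterns has
$$\mathbb E\sum_{\mu,\nu\in H}(a^{(\mu)}_\nu)^2\le\frac{k^2}{L-1}.$$
So for some $H$, each $a^{(\mu)}$ with $\mu\in H$ is within $o(1)$ of a sparse unit vector supported outside $H$. Replace it by a point $a'$ of a fine fixed net of such vectors. By (5), at least $\delta_1n$ coordinates have $|(Sa')_i|\ge c_1$, while at most $\delta_1n/4$ have $s_i^\mu(Sa')_i\le-c_1$.

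Fix $H$ and the net points, and condition on the columns outside $H$. By Hoeffding's inequality, each of these $k$ independent events has probability at most $e^{-\delta_1n/8}$. The union bound gives $m^ke^{o(n)}e^{-2n}$. ∎

### D3. Uniform bounds for doubly sparse arrays

Let $\mathcal T$ be the set of $n\times m$ matrices with $\|B\|_F\le1$ whose rows and columns all have $\ell_1$ norm at most $\rho=L^{-20}$. With probability $1-O(e^{-n})$, the following holds for all $T\subseteq[n]$ with $|T|\ge3n/4$, all $M\subseteq[m]$ with $|M|\le n/L^{15}$, and all $B\in\mathcal T$ supported on $T\times M^c$:
$$\|S_{T,M}^\top B\|_F^2\le\frac{2n}{L^{10}},\qquad\|\Pi(BS_T^\top+S_TB^\top)\Pi\|_F^2\ge n\|\Pi B\|_F^2-\frac n{L^{10}}.$$
Here $\Pi$ projects $\mathbb R^T$ onto the orthogonal complement of the columns of $S_{T,M}$.

**Proof.** We first cover $\mathcal T$ in operator norm by Maurey's sampling method. By Birkhoff's theorem for substochastic matrices, $B/\rho$ is a convex combination of signed partial permutation matrices. There are at most $(2m+1)^n$ of these. By the noncommutative Khintchine inequality, some average of $k$ of them is within $C\sqrt{L/k}$ of $B/\rho$.

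Thus $\mathcal T$ has radius at most $\rho$, and its log-covering number at scale $x\le\rho$ is at most $C\rho^2nL^2/x^2$. For $x<1/n$ use the volume bound $nm\log(3/x)$. Dudley's integral gives $\gamma_2\le C\sqrt n\,L^{-18}$.

Fix $T$ and $M$. The matrix $S_{T,M}^\top B$ is linear in the signs of $S_{T,M}$, and its mean squared norm is $|M|\,\|B\|_F^2$. Conditional on $S_{T,M}$, the matrix $\Pi(BS_T^\top+S_TB^\top)\Pi$ is linear in the remaining signs. Expanding the square, its mean squared norm is
$$2(\operatorname{tr}\Pi+1)\|\Pi B\|_F^2\ge n\|\Pi B\|_F^2.$$
In both cases the map acting on the signs is linear in $B$. It has operator norm at most $2\|B\|$ and Frobenius norm at most $2\sqrt n$. Apply F6 with $t=n/(2L^{10})$. The failure probability is at most $2e^{-cnL^{20}}$, and there are at most $8^n$ pairs $(T,M)$. ∎

### D4. An exactly storable core

Outside $\mathcal C_\varepsilon$ and an event of probability $O(0.4^n)$, some set $T$ with $|T^c|\le n^{0.9}$ is storable with zero fields.

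**Proof strategy**

1. Use approximate storage to push a hypothetical certificate onto few patterns.
2. Show that those patterns are predictable, and contradict positivity.

**Proof.** Assume the conclusion of C5, property (5), at most $L$ predictable patterns, and the conclusion of D3. Take $T,J$ from C5, and suppose $T$ is not storable with zero fields. Gordan's alternative gives a nonzero $B$ with
$$B\odot S_T\ge0,\qquad BS_T^\top+S_TB^\top\text{ diagonal}.\tag{6}$$
Both properties survive the deletion of neurons.

*Step 1: the rows are nearly sparse.* Normalize so that $\sum_i|B_i|=\sqrt n$. By (6) and C5,
$$0=\langle B,JS_T\rangle\ge|B|_1-L^{-80}\sqrt n\sum_i|B_i|,$$
so $|B|_1\le L^{-80}n$. Delete the rows with $|B_i|_1>L^{-40}(1+\sqrt n|B_i|)$. There are at most $L^{-40}n$ of them, and their Euclidean norms sum to at most $L^{-40}\sqrt n$. The remainder therefore has Frobenius norm at least $1/2$. After rescaling it to $\|B\|_F=1$, every row satisfies
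$$|B_i|_1\le L^{-40}(2+\sqrt n|B_i|).$$

*Step 2: large rows can be removed.* Let $I=\{i:|B_i|^2>10/(\delta_1n)\}$, and let $T'$ be the set of other surviving rows. Then $|[n]\setminus T'|\le\delta_1n/8$. For $i\in I$ we have $B_i/|B_i|\in\mathcal V$. So (5) and (6) give
$$c\sqrt n\,\|B_I\|_F\le\|B_IS_{T'}^\top\|_F=\|B_{T'}S_I^\top\|_F\le C_0\sqrt n\,\|B_{T'}\|_F.$$
Thus $\|B_{T'}\|_F\ge c$. Restrict to $T'$, renormalize, and write $S$ for $S_{T'}$ from now on. Since $(BS^\top)_{ii}=|B_i|_1$,
$$\|B\|_F=1,\qquad|B_i|_1\le CL^{-40},\qquad\|BS^\top+SB^\top\|_F\le CL^{-40}\sqrt n.\tag{7}$$

*Step 3: the mass lies on few columns.* In the remaining steps, subscripts $M,M_0,M_1$ select columns. Put $M=\{\mu:|B^\mu|_1>L^{-20}\}$. By (7), $|M|\le n/L^{15}$. By (5), $S_M$ has least singular value at least $c\sqrt n$.

Let $B'\in\mathcal T$ be $B$ with the columns in $M$ set to zero. Since $\Pi S_M=0$,
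$$\Pi(BS^\top+SB^\top)\Pi=\Pi(B'S^\top+SB'^\top)\Pi.$$
So (7) and the second inequality of D3 give $\|\Pi B'\|_F\le CL^{-5}$. The first inequality gives $\|B'-\Pi B'\|_F\le CL^{-5}$. Hence $\|B_{M^c}\|_F\le CL^{-5}$.

*Step 4: an antisymmetric representation.* Suppose $M_1\subseteq M$ and $\|B_{M_1^c}\|_F\le\eta$, where $\eta\ge L^{-5}$. We claim that
$$\|B_{M_1}-S_{M_1}K\|_F\le C\eta\quad\text{for some }K=-K^\top.\tag{8}$$
Abbreviate $B_1=B_{M_1}$ and $S_1=S_{M_1}$. The matrix $\Xi=B_1S_1^\top+S_1B_1^\top$ has $\|\Xi\|_F\le C\eta\sqrt n$, by (7). The matrix $R=S_1(S_1^\top S_1)^{-1}$ has $\|R\|\le C/\sqrt n$. With $K=(R^\top B_1-B_1^\top R)/2$,
$$B_1-S_1K=\Xi R-\tfrac12S_1R^\top\Xi R.$$
Since $S_1R^\top$ is an orthogonal projection, (8) follows.

*Step 5: the mass lies on predictable columns.* Apply (8) with $M_1=M$, and put
$$M_0=\{\mu\in M:|B^\mu-S_MK^\mu|<L^{-2}|B^\mu|\}.$$
Then $\|B_{M_0^c}\|_F\le CL^{-3}$.

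For $\mu\in M_0$, the unit vector $a=K^\mu/|K^\mu|$ is supported on $M\setminus\{\mu\}$. Moreover $|B^\mu|\le2C_0\sqrt n\,|K^\mu|$. So $Sa$ is within $2C_0\sqrt n/L^2$ of the vector $B^\mu/|K^\mu|$, which lies in the closed orthant of $s^\mu$. Hence only $o(n)$ neurons of $T'$ have $s_i^\mu(Sa)_i\le-c_1/2$. At most $\delta_1n/8$ neurons lie outside $T'$, so $\mu$ is predictable. Thus $|M_0|\le L$.

*Step 6: positivity.* Apply (8) again, with $M_1=M_0$ and a new antisymmetric $K$. Let $x$ and $b$ be corresponding rows of $S_{M_0}$ and $B_{M_0}$. Since $\langle xK,x\rangle=0$, (6) gives
$$|b|\le|b|_1=\langle b,x\rangle=\langle b-xK,x\rangle\le\sqrt L\,|b-xK|.$$
Summing squares gives $\|B_{M_0}\|_F\le CL^{-5/2}$. With Step 5, this contradicts $\|B\|_F=1$. ∎

## Q4 · The failure probability

### T1. One neuron, with relative error

Fix $u<2$. Let $z_1,\dots,z_m$ be independent and uniform in $\{-1,1\}^d$, with $2\le m\le ud$. A *circuit* is a minimal linearly dependent subfamily. It is *positive* if its dependence can be taken with all coefficients positive. Let $\mathcal D$ be the event that a positive circuit of size between $3$ and $d$ exists. Then $\ell(d,m)=O(e^{-cd})$, and
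$$\Pr(\mathcal D)=O(e^{-cd})\,\ell(d,m),\qquad\Pr(0\in\operatorname{conv}\{z_\mu\})=(1+O(e^{-cd}))\,\ell(d,m).$$

**Proof strategy**

1. Count positive circuits by size.
2. Compare with a small generic perturbation, where F5 is exact.

**Proof.** The first bound is Hoeffding's inequality. Let $\pi_k$ be the probability that $z_1,\dots,z_k$ form a circuit. By sign symmetry,
$$\Pr(\mathcal D)\le\sum_{k=3}^d\binom mk2^{1-k}\pi_k.$$
The $d\times k$ matrix of a circuit has $k-1$ rows that determine its kernel vector, and that vector has full support. Applying the Erdős–Littlewood–Offord inequality to the other rows gives
$$\pi_k\le\binom d{k-1}\min\{3/8,k^{-1/2}\}^{d-k+1}.$$
For small fixed $\rho$, the sizes $k\le\rho d$ contribute $O(0.4^d)$. The sizes $\rho d<k\le(1-\rho)d$ contribute at most $2^{m+d}(\rho d)^{-\rho d/2}$. Both amounts are exponentially smaller than $2^{-d}\le\ell(d,m)$.

For $k>(1-\rho)d$, F4 gives $\pi_k\le2^{-d+o(d)}$. Below, $\eta$ denotes constants that tend to zero with $\rho$. If $m\le d$, then $\binom mk\le\binom dk\le e^{\eta d}$, so these sizes contribute at most $4^{-d}e^{\eta d}$. If $m>d$, use
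$$\binom mk\le\binom md\binom dk,\qquad W(d,m)\ge\frac{2^{-m}}m\binom md.$$
The contribution is then at most $2^{m-2d}e^{\eta d}W(d,m)$. Since $u<2$, a small $\rho$ gives the bound on $\mathcal D$.

Let $\mathcal P$ be the event that $z_\mu=-z_\nu$ for some pair. These pair events are pairwise independent, so $\Pr(\mathcal P)=(1+O(m^22^{-d}))\binom m22^{-d}$. By Carathéodory's theorem,
$$0\text{ in the convex hull but not in its interior}\ \Longrightarrow\ \mathcal P\cup\mathcal D.\tag{9}$$

Let $\mathcal H_s$ be the event that $0\in\operatorname{conv}\{z_\mu+sg_\mu\}$, with independent standard Gaussian vectors $g_\mu$. By F5, $\Pr(\mathcal H_s)=W(d,m)$ for $s>0$. For all sufficiently small $s$, $\mathcal H_s$ holds if $0$ is interior to the original hull, and fails if $0$ is outside it. With (9), this gives
$$\limsup_{s\downarrow0}\Pr(\mathcal H_s\cup\mathcal P)\le\Pr(\mathcal H_0)\le W(d,m)+\Pr(\mathcal P)+\Pr(\mathcal D).$$
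It remains to bound the overlap. Given $z_1=-z_2$, the two perturbed vectors are almost surely linearly independent. Project the others onto their orthogonal complement. F5 then bounds the conditional probability of $\mathcal H_s$ by $W(d-2,m-2)=O(e^{-cd})$. Hence $\Pr(\mathcal H_s\cap\mathcal P)=O(e^{-cd})\binom m22^{-d}$. ∎

### T2. Reduction to one neuron

Let $\mathcal G_i$ be the event that $E_i$ fails and $[n]\setminus\{i\}$ is storable. Put $\mathcal B=F^c\setminus\bigcup_i\mathcal G_i$. For fixed $1<u<\alpha_*$ and $2\le m\le un$,
$$\Pr(\mathcal B)+\Pr(F^c,\ \text{two columns coincide})=O(e^{-cn})\,\ell(n,m).$$

**Proof strategy**

1. Attach the neurons outside the core with small weights.
2. Treat a close pair of patterns by conditioning on it.

**Proof.** Call $i\notin T$ *separable from $T$* if some $w$ has $s_i^\mu\,w\cdot s_T^\mu>0$ for all $\mu$. Equivalently, $0\notin\operatorname{conv}\{s_i^\mu s_T^\mu\}$. Such a neuron can be attached to any storing network containing $T$. A small multiple of $w$, used symmetrically, preserves all earlier strict inequalities. In the same way, if $[n]\setminus\{i\}$ is storable and $E_i$ holds, then $F$ holds.

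*A preliminary bound.* Apply D4 with $\varepsilon=1/4$, noting that $\Pr(\mathcal C_{1/4})=O(e^{-cn})$. Apply T1 to each of the $e^{o(n)}$ pairs $(T,i)$ with $|T^c|\le n^{0.9}$ and $i\notin T$. Attaching all remaining neurons gives, at every fixed load below $\alpha_*$,
$$\Pr([n]\text{ is not storable with zero fields})=O(e^{-cn}).\tag{10}$$

*A close pair.* Fix $u<u'<\alpha_*$, and take $\varepsilon<1/2$ with $u/(1-\varepsilon)\le u'$. Fix a pair $\mu,\nu$, and condition on a value of $s^\mu\odot s^\nu$ that makes it close. Let $D$ be the smaller of its agreement and disagreement sets, and put $T=D^c$. Then $s_T^\nu=\pm s_T^\mu$, and the columns other than $\nu$ remain independent and uniform.

With conditional probability $1-O(e^{-c_0n})$, where $c_0>0$ does not depend on $\varepsilon$, two things hold.

- The set $T$ is storable with zero fields. This is (10) at load $u'$, since pattern $\nu$ imposes the same constraints on $T$ as pattern $\mu$.
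- Each $i\in D$ has a vector $w_i\in\mathbb R^T$ that gives positive margins on the other $m-2$ patterns and satisfies $w_i\cdot s_T^\mu=0$. Indeed, T1 supplies one separator with $w\cdot s_T^\mu>0$ and another with $w\cdot s_T^\mu<0$. Take a suitable convex combination.

Attach $D$ to $T$ with small multiples of the $w_i$. All margins are then positive, except that those of $\mu$ and $\nu$ on $D$ vanish. Let $\eta>0$ be small.

- If $D$ is the agreement set, the fields $h_i=\eta s_i^\mu$ on $D$ make these margins positive.
- If $D$ is the disagreement set and $|D|\ge2$, the couplings $J_{ij}=\eta s_i^\mu s_j^\mu$ for distinct $i,j\in D$ do so.
- If $D$ is empty, nothing is needed.
- If $D=\{i\}$ is the disagreement set, then $\mathcal G_i$ holds.

The pair is close with probability at most $2^{-n}e^{c_0n/4}$ once $\varepsilon$ is small enough. Fix such an $\varepsilon$ and sum over pairs. Both $\Pr(\mathcal B\cap\mathcal C_\varepsilon)$ and the collision term are $O(2^{-n}e^{-c_0n/2})$.

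*No close pair.* By D4, apart from probability $O(0.4^n)$, a storable core $T$ with $|T^c|\le n^{0.9}$ exists. Suppose at most one outside neuron is not separable from $T$. Attach all the others. Then $F$ or some $\mathcal G_i$ holds. So $\mathcal B$ requires two neurons $i,j\notin T$ that are both not separable from $T$.

Fix $T,i,j$, and put $d=|T|$. Outside $\mathcal C_\varepsilon$, the vectors $s_i^\mu s_T^\mu$ contain no antipodal pair, and likewise for $j$. By (9), either $\mathcal D$ occurs for one of the two neurons, or $0$ is interior to both convex hulls.

Given $S_T$, the two interior events are independent. Each has probability at most $W(d,m)$, by F5 after a small perturbation of the vectors $s_T^\mu$ into general position. By T1, the total probability is at most
$$2\Pr(\mathcal D)+W(d,m)^2=O(e^{-cn})\,\ell(d,m).$$

Finally, $\ell(d,m)\le e^{o(n)}\ell(n,m)$. To see this, consider the extra terms $2^{1-m}\binom{m-1}k$ with $d\le k<n$. If $m>n$, each is at most $\binom nkW(n,m)$. Otherwise each is at most $\binom nk2^{-d}$. In both cases $\binom nk=e^{o(n)}$. A union bound over the $e^{o(n)}$ choices of $(T,i,j)$ finishes the proof. ∎

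### Proof of R1 and R3

We may assume $u>1$ in R1. The event $\mathcal G_i$ implies $E_j$ for every $j\ne i$. Hence the $\mathcal G_i$ are disjoint, and $E_i^c\setminus\mathcal G_i\subseteq\mathcal B$. It follows that
$$\Pr(F^c)=\sum_i\Pr(\mathcal G_i)+\Pr(\mathcal B)=n\Pr(E_1^c)+O(n)\Pr(\mathcal B).$$
The event $E_1^c$ says that $0$ lies in the convex hull of the vectors $s_1^\mu(s^\mu_{-1},1)$. These are independent and uniform in $\{-1,1\}^n$. So T1 and T2 give R1(a) for independent columns. The collision bound in T2 transfers it to distinct columns.

Given failure, some $\mathcal G_i$ holds with probability $1-O(e^{-cn})$. The restriction of a dual certificate to $[n]\setminus\{i\}$ satisfies the certificate equations of that storable subnetwork, so it vanishes. This proves R1(b).

R1(a) and R2 identify both endpoints. For $u\le1$ the sum $W(n,m)$ is empty. For $1<u<\alpha_*$ it dominates $\ell(n,m)$, and Stirling's formula gives its exponent. Below $\alpha_*$, the bound on $\Pr(F^c\mid E)$ follows from $E\cap F^c\subseteq\mathcal B$. For $\alpha_*<u<2$, T1 gives $\Pr(E)\to1$, while R2 gives $\Pr(F)\to0$. ∎

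## Open obligations

In the numbering of [1], R3 proves Gaps 1, 10 and 11 and refutes Gap 2. The following questions are not answered here.

**Gap A · Q2: The critical window.** Determine $p_n(m)$ when $m/n\to\alpha_*$. R1 and R2 both require a fixed distance from $\alpha_*$.

**Gap B · Q4: Symmetry-only failure.** Determine the exponent of $\Pr(E\cap F^c)$ below $\alpha_*$. T2 shows that this event is exponentially rarer than $F^c$, with an unspecified constant.
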